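# Online Energy Generation Scheduling for Microgrids across a Range of Startup Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A microgrid must decide online when to run its generators, and it pays a cost $\beta$ for each startup. The CHASE algorithm of Lu, Tu, Chau, Chen and Lin is $(3-2\alpha)$-competitive, where $\alpha\in(0,1)$ compares local and external prices. Its worst-case input, however, is built around the value of $\beta$. We ask whether one input can be hard for many startup costs at once, and answer this for identical fast-responding generators.

On every input, the excess ratio of CHASE integrated against $d\beta/\beta$ is at most $2\ln(1/\alpha)$. No online algorithm has a smaller bound, even with randomization and any fixed look-ahead. Over a range $[\beta_0,K\beta_0]$, lowering the threshold of CHASE to about $0.278\beta$ gives a geometric-mean ratio of at most $1.7454\,e^{0.82/\ln K}$. The underlying constant $1.7453\ldots$ is optimal in the limit of wide ranges, small $\alpha$ and large $\beta_0$. Both lower bounds come from a general construction. It shows that, for large startup costs and long inputs, CHASE with a learned threshold is minimax optimal for every compactly supported weighting of the startup costs.

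## 1. Introduction

Local co-generation lets a microgrid avoid expensive grid power, but starting a generator pays off only if enough demand follows. Lu et al. [9] model this as an online problem. They show that their algorithm CHASE is $(3-2\alpha)$-competitive, and that $\min(3-2\alpha,1/\alpha)$ is the best deterministic ratio as time slots become short.

Two observations in their paper suggest a further question.

*The startup cost varies widely.* They report that detailed startup costs are often undisclosed, and that estimates range from hundreds to thousands of dollars. Wind and demand do not depend on this number.

*The worst case depends on the startup cost.* Their bad input supplies demand until the forgone saving equals $\beta$, and then withdraws it until the idling loss equals $\beta$. On their real traces, the ratio is close to one.

We therefore fix the input and vary $\beta$. The algorithm is told $\beta$ and is compared with the offline optimum for the same $\beta$. **For how many startup costs can one input be hard, and how hard can it be?** This is the viewpoint of Young's loose competitiveness for paging [12, 13], with the startup cost in place of the cache size. To our knowledge it has not been studied for generation scheduling.

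The difficulty lies in the lower bounds. The adversary of [9] reacts to the state of the generator, whereas here a single input must defeat a continuum of differently tuned algorithms.

### 1.1 Our Contributions

All results concern $N$ identical fast-responding generators. The lower bounds allow randomization and any fixed look-ahead. They use startup costs that are large compared with the cost of one slot, which is the short-slot limit of [9].

1. In Sec. 3.2, we show that the ratio $\rho$ of CHASE satisfies
$$\int_0^\infty(\rho-1)\,\frac{d\beta}{\beta}\le 2\ln\frac1\alpha$$
on every input. In Sec. 4.2, we show that no algorithm improves this constant, for any $\alpha$. Randomization, which helps at a single startup cost [7, 14], gives no gain in this measure.

2. In Secs. 3.3 and 4.2, we determine the best geometric-mean ratio over $[\beta_0,K\beta_0]$ for large $\beta_0$. Up to a factor $1+O(1/\ln K)$ in the exponent, it is
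$$\Big(\frac{1+\gamma}{1-\gamma}\Big)^{1-\gamma},\qquad \gamma=\min\Big\{0.5643\ldots,\ \frac{\ln(1/\alpha)}{\ln K}\Big\}.$$
A deterministic algorithm attains this. The largest value of the expression is $1.7453\ldots$, compared with the price-independent ratios 3 (deterministic) and 2 (randomized) at a single startup cost.

3. In Secs. 3.4 and 4.1, we prove a general minimax theorem. For large startup costs and long inputs, the unavoidable ratios are described by one explicit transform of the offline cost curve. The main step is a random input that is hard across a whole range of startup costs.

## 2. Problem Formulation

| Notation | Definition |
|---|---|
| $\beta$, $s$ | Startup cost; threshold used by an algorithm |
| $\Gamma$ | $L(P_{\max}+\eta c_g)$, the highest external cost of one full load |
| $\alpha$ | $(Lc_o+c_m)/\Gamma$, assumed to lie in $(0,1)$ |
| $G$ | Cost of serving the input from external sources only |
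| $F_\sigma(\beta)$ | Offline optimal cost of input $\sigma$ |
| $\rho_{\mathcal A}(\sigma,\beta)$ | Expected cost of algorithm $\mathcal A$ divided by $F_\sigma(\beta)$ |

### 2.1 Model

We use the fast-responding model of [9], which has no ramping limits and no minimum on/off periods.

**Input.** An input $\sigma$ lists, for slots $t=1,\dots,T$, the net electricity demand $a(t)\ge0$, the heat demand $h(t)\ge0$ and the grid price $p(t)\in[0,P_{\max}]$. External heat has unit price $c_g$. We consider inputs with $G>0$.

**One generator.** A generator has capacity $L$, running cost $c_m>0$ per slot, heat recovery efficiency $\eta$, and unit output cost $c_o\ge\eta c_g$. In state $y\in\{0,1\}$, slot $t$ costs
$$\psi_t(y)=c_my+\min_{0\le u\le Ly}\big\{c_ou+p(t)[a(t)-u]^++c_g[h(t)-\eta u]^+\big\}.$$
Put $\delta(t)=\psi_t(0)-\psi_t(1)$, so that $|\delta(t)|\le\Gamma$. A schedule $y$ with $y(0)=0$ and $n(y)$ startups costs
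$$\mathrm{Cost}_\beta(y)=G-\sum_t y(t)\delta(t)+\beta\, n(y).$$
For $u\le L$ we have $c_ou+c_m\ge\alpha(p(t)+\eta c_g)u$. Hence
$$\psi_t(1)\ge\alpha\,\psi_t(0).\tag{1}$$

**Multiple generators.** Slice the demands from the bottom into $N$ layers of height $(L,\eta L)$, and serve the remainder externally. By [9, Theorem 5], the offline optimum is the sum of the single-generator optima of the layers and the cost of the remainder. The slicing does not depend on $\beta$. Our algorithms assign one generator to each layer.

### 2.2 Problem Definition

An online algorithm with look-ahead $\omega$ knows $\beta$ and the system parameters, but not $T$. It acts in slot $t$ after seeing the input up to slot $t+\omega$. It may be randomized, and it may depend on $\beta$ in any measurable way. The input depends on neither $\beta$ nor the algorithm's random choices. Our own algorithms use $\omega=0$.

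We study the function $\beta\mapsto\rho_{\mathcal A}(\sigma,\beta)$ through the offline cost curve $F_\sigma$.

**Definition 1.** A function $F:[0,\infty)\to(0,\infty)$ is *admissible* if it is concave, nondecreasing, Lipschitz and eventually constant, and $F(\infty)\le F(0)/\alpha$. We write $F'(s)$ for its right derivative and $F'(s-)$ for its left derivative.

Every $F_\sigma$ is admissible. It is a minimum of finitely many nondecreasing affine functions, it equals $G$ for large $\beta$, and $F_\sigma(0)\ge\alpha G$ by (1).

## 3. Online Algorithms

### 3.1 Offline Optimal Solution and Thresholds

We first separate the threshold of CHASE from the true startup cost. For a real sequence $\delta$ and a width $s>0$, let $z_s(0)=0$ and
$$z_s(t)=\min\{s,\max\{0,\ z_s(t-1)+\delta(t)\}\}.$$
The function $\Delta$ of [9] is $z_\beta-\beta$. We also record what the clipping removes. Define the *overflow* and its positive total by
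$$o_s(t)=\delta(t)-\big(z_s(t)-z_s(t-1)\big),\qquad U_s=\sum_t[o_s(t)]^+ .$$
Call $t$ a *top* slot if $z_s(t)=s$, a *bottom* slot if $z_s(t)=0$, and a *boundary* slot in either case.

> **Algorithm 1: CHASE$[s]$.** For each layer and each slot $t$:
> 1. Update $z_s(t)$.
> 2. Set $y(t)=1$ in a top slot, $y(t)=0$ in a bottom slot, and $y(t)=y(t-1)$ otherwise.

By CHASE we mean CHASE$[\beta]$, the baseline algorithm of [9]. We write $y_s^*$ for the offline schedule of [9] with width $s$. It is on at time $t$ exactly when the first boundary slot at or after $t$ exists and is a top slot. A *run* of a schedule is a maximal interval on which it is on.

**Lemma 1.** *For every real sequence $\delta$, width $s>0$ and schedule $y$,*
$$\sum_t y(t)\delta(t)=\sum_t y(t)o_s(t)+\sum_{\text{runs }[t_1,t_2]}\big(z_s(t_2)-z_s(t_1-1)\big).\tag{2}$$
*Let $k_s=n(y_s^*)$. Then $y_s^*$ is optimal for startup cost $s$, and*
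$$\sum_t y_s^*(t)\delta(t)=U_s+sk_s,\qquad U_{s'}\ge U_s+(s-s')k_s\quad\text{for all }s'>0.\tag{3}$$

**Lemma 2.** *For every input, every $N$ and all $s,\beta>0$,*
$$\mathrm{Cost}_\beta(\mathrm{CHASE}[s])\le F_\sigma(s)+(s+\beta)F_\sigma'(s-).$$

*Proofs.* See Appendix A. ∎

For $s=\beta$, Lemma 2 says that CHASE loses at most $2\beta$ per offline startup. That estimate is in [9], and Lin et al. [8] prove its analogue for server provisioning. Here we read the number of offline startups as the slope of $F_\sigma$.

### 3.2 All Startup Costs

**Theorem 1.** *On every input,*
$$\int_0^\infty\big(\rho_{\mathrm{CHASE}}(\sigma,\beta)-1\big)\frac{d\beta}{\beta}\ \le\ 2\ln\frac{G}{F_\sigma(0)}\ \le\ 2\ln\frac1\alpha .$$

*Proof.* By Lemma 2, $(\rho-1)/\beta\le 2F_\sigma'(\beta)/F_\sigma(\beta)$ for all but finitely many $\beta$. Integrate. ∎

**Remark.** CHASE can do badly only where the offline cost rises quickly with $\beta$, and the total rise is at most a factor $1/\alpha$. The experimental parameters of [9] give $\alpha\approx0.332$ and a worst-case ratio of about $2.34$. By Theorem 1, the log-uniform mean ratio over any two decades of $\beta$ is below $1.48$ on every input.

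### 3.3 A Bounded Range of Startup Costs

For $K>1$ put $\Lambda=\ln K$. The geometric-mean ratio on $[\beta_0,K\beta_0]$ is
$$\mathrm{GM}_{\mathcal A}(\sigma)=\exp\Big(\frac1\Lambda\int_{\beta_0}^{K\beta_0}\ln\rho_{\mathcal A}(\sigma,\beta)\,\frac{d\beta}\beta\Big).$$
For $0\le g<1$, define
$$\theta(g)=\frac{1-g}{1+g},\qquad \varphi(g)=(1-g)\ln\frac{1+g}{1-g}.$$
The derivative $\varphi'(g)=1+\theta(g)+\ln\theta(g)$ is decreasing, so $\varphi$ is concave. Its maximum is at $\gamma_*=0.5643\ldots$. There $\theta_*=\theta(\gamma_*)=0.2784\ldots$ solves $\theta e^{\theta+1}=1$, and
$$e^{\varphi(\gamma_*)}=e^{2\theta_*}=1.7453\ldots$$
Set
$$\gamma=\min\{\gamma_*,\ \ln(1/\alpha)/\Lambda\}.\tag{4}$$

**Theorem 2.** *For every input, $\beta_0>0$ and $K>1$, the algorithm CHASE$[\theta(\gamma)\beta]$ satisfies*
$$\ln\mathrm{GM}\le\varphi(\gamma)\Big(1+\frac{3}{2\Lambda}\Big).$$
*The algorithm CHASE$[\theta_*\beta]$, whose threshold depends on neither $\alpha$ nor $K$, satisfies $\mathrm{GM}\le e^{2\theta_*+0.82/\Lambda}$.*

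*Proof.* See Appendix B. ∎

**Remark.** A lower threshold weakens the guarantee at an individual $\beta$, where Lemma 2 gives only $2+1/\theta$. But a large loss at $\beta$ requires a steep offline curve at $\theta\beta$. That raises the offline cost, and so lowers the ratio, at neighbouring startup costs.

### 3.4 Learning the Threshold

**Definition 2.** The *threshold transform* of an admissible $F$ is
$$B_F(\beta)=\inf_{s\ge0}\big\{F(s)+(s+\beta)F'(s)\big\}.$$

Concavity gives $B_F\ge F$. The expression in braces is the derivative of $(s+\beta)F(s)$, so averaging it over $s\in[0,\beta]$ gives $B_F\le2F$.

The best threshold depends on the input, but it can be learned. We use the experts method of Blum and Burch [3] with the resampling rule of Geulen, Vöcking and Winkler [6].

> **Algorithm 2: Self-tuning CHASE.** Fix $\varepsilon\in(0,1/2]$. Let $I=\lceil\varepsilon^{-2}\rceil$ and $C=N(\beta+\Gamma)$.
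> 1. Simulate CHASE$[s_i]$ for $s_i=((1+\varepsilon)^i-1)\beta$, $i=1,\dots,I$. Give each copy weight 1, and follow a uniformly random copy.
> 2. After slot $t$, let $c_i(t)$ be the cost of copy $i$ in that slot, including startups. Put $\ell_i(t)=(c_i(t)-\min_jc_j(t))/C$, and multiply weight $i$ by $1-\varepsilon\ell_i(t)$.
> 3. If copy $i$ is being followed, then with probability $\varepsilon\ell_i(t)$ redraw the copy in proportion to the new weights.

**Theorem 3.** *For every input and $\beta>0$, the expected cost of Algorithm 2 is at most*
$$(1+7\varepsilon)B_{F_\sigma}(\beta)+\frac{2C\ln I}{\varepsilon}.$$

*Proof.* See Appendix C. ∎

## 4. Lower Bounds

### 4.1 One Input for Many Startup Costs

The transform $B_F$ came from a narrow family of algorithms. Our main theorem shows that the ratio $B_F/F$ can be forced on every algorithm, at nearly all startup costs in a range simultaneously.

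**Theorem 4.** *Fix the system parameters, a look-ahead $\omega$, an admissible $F$, a probability measure $\mu$ on an interval $[\beta_1,\beta_2]\subset(0,\infty)$, and $\varepsilon\in(0,1)$. For all sufficiently large $\lambda$, the following holds. For every randomized online algorithm $\mathcal A$ with look-ahead $\omega$, there are inputs $\sigma$, with $F_\sigma(0)$ arbitrarily large, such that*
$$\mu\Big\{\beta:\ \rho_{\mathcal A}(\sigma,\lambda\beta)\ge\frac{B_F(\beta)}{F(\beta)}-\varepsilon\Big\}\ge1-\varepsilon .$$

*Proof.* See Appendix D. ∎

**Remark.** The hard input is built from the clipping recursion itself. We feed one sequence of fair coins into recursions of many widths, and use a weighted sum of their overflows as the saving $\delta$.

From an overflow of width $r$, an online algorithm can expect to gain at most about $r$ per startup. We weight the overflows so that each is worth the same amount per startup. A startup cost then cancels the gain from a proportional number of the narrowest overflows, and this holds for every startup cost in the range. An offline schedule still collects part of their value.

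Theorems 3 and 4 reduce the online problem to an optimization over concave functions.

**Corollary 1.** *Fix the system parameters, $\omega$ and $\mu$ as in Theorem 4, and a continuous nondecreasing $\chi:[1,\infty)\to\mathbb R$. Then*
$$\lim_{\lambda\to\infty}\ \inf_{\mathcal A}\ \lim_{M\to\infty}\ \sup_{\sigma:\,F_\sigma(0)\ge M}\int\chi\big(\rho_{\mathcal A}(\sigma,\lambda\beta)\big)\,d\mu(\beta)=\sup_{F\text{ admissible}}\int\chi\Big(\frac{B_F(\beta)}{F(\beta)}\Big)d\mu(\beta).$$
*Algorithm 2 approaches this value as $\varepsilon\to0$, without knowing $\mu$ or $\chi$.*

*Proof.* The curve $F(\beta)=F_\sigma(\lambda\beta)$ is admissible, and $B_F(\beta)=B_{F_\sigma}(\lambda\beta)$. So Theorem 3 gives "$\le$" for every $\lambda$, since its additive term is negligible as $M\to\infty$. Theorem 4 gives "$\ge$", using $\rho\ge1$ on the exceptional set. In both directions the errors vanish with $\varepsilon$, because $1\le B_F/F\le2$ and $\chi$ is uniformly continuous on bounded intervals. ∎

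### 4.2 Optimality of the Explicit Bounds

**Theorem 5.** *Fix the system parameters and a look-ahead $\omega$.*

*(i) Let $K>1$ and $\varepsilon\in(0,1)$, and let $\gamma$ be as in (4). For all sufficiently large $\beta_0$, every randomized online algorithm $\mathcal A$ with look-ahead $\omega$ has inputs of arbitrarily large offline cost on which*
$$\ln\rho_{\mathcal A}(\sigma,\beta)\ge\varphi(\gamma)\frac{\Lambda}{\Lambda+5}-\varepsilon$$
*for all but an $\varepsilon$ fraction of $[\beta_0,K\beta_0]$, measured by $d\beta/\beta$.*

*(ii) Every randomized online algorithm $\mathcal A$ with look-ahead $\omega$ satisfies*
$$\sup_\sigma\int_0^\infty\big(\rho_{\mathcal A}(\sigma,\beta)-1\big)\frac{d\beta}\beta\ \ge\ 2\ln\frac1\alpha .$$

*Proof.* See Appendix E. ∎

Part (ii) shows that the bound $2\ln(1/\alpha)$ in Theorem 1 is exactly optimal. Part (i) matches Theorem 2 up to a factor $1+O(1/\Lambda)$ in $\ln\mathrm{GM}$. In particular, $e^{2\theta_*}$ is the optimal constant when $K\to\infty$ with $\alpha\le K^{-\gamma_*}$ and $\beta_0$ sufficiently large.

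## 5. Related Work

For a single startup cost, Hajiesmaili et al. [7] improve on CHASE with a randomized ratio of about 2.128. Zhai, Chau and Chen [14] obtain the ratio 2 and show that it is optimal for general two-state switching. The same constant appears in one-dimensional convex switching problems [1, 2]. Menati, Chau and Chen [10] improve the look-ahead guarantee of [9] and give a lower bound for that setting. In all of these works, the adversary chooses the input knowing the switching cost. Our bounds concern a different quantity and do not improve their single-$\beta$ ratios.

Young [12, 13] introduced the idea of fixing an input and asking for a good ratio at most values of a parameter. Friedman [5] applies a similar idea to selfish routing, and Roughgarden [11] surveys the area. These arguments rest on the fact that a monotone cost cannot change quickly at many scales, and Theorem 1 follows that principle. The lower bound in [13] applies to particular caching algorithms, and that paper asks about lower bounds for arbitrary ones. We obtain such bounds, with sharp constants, for generation scheduling. We make no claim about caching.

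The clipping recursion is the stop operator of hysteresis theory, and the accumulated overflow is the play operator. Weighted sums of plays are known as Prandtl–Ishlinskii operators [4]. Our hard input is the output of such an operator driven by a random walk.

## 6. Conclusion

For identical fast-responding generators, one input can make CHASE perform badly only on a limited set of startup costs. Its total excess ratio is at most $2\ln(1/\alpha)$, and no online algorithm with fixed look-ahead guarantees less. For large startup costs and long inputs, tuning its threshold is minimax optimal for every compactly supported weighting of the startup costs.

Two questions remain. We have evaluated the supremum in Corollary 1 for the geometric mean only up to the error term above, and a closed form for finite $K$ would be useful. It is also open whether similar results hold for slow-responding or heterogeneous generators.

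## References

[1] S. Albers and J. Quedenfeld. Optimal algorithms for right-sizing data centers. In *Proc. ACM SPAA*, 2018.

[2] N. Bansal, A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior, and C. Stein. A 2-competitive algorithm for online convex optimization with switching costs. In *Proc. APPROX*, 2015.

[3] A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 39:35–58, 2000.

[4] M. Brokate and J. Sprekels. *Hysteresis and Phase Transitions*. Springer, 1996.

[5] E. J. Friedman. Genericity and congestion control in selfish routing. In *Proc. IEEE CDC*, 2004.

[6] S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In *Proc. COLT*, 2010.

[7] M. H. Hajiesmaili, C.-K. Chau, M. Chen, and L. Huang. Online microgrid energy generation scheduling revisited: The benefits of randomization and interval prediction. In *Proc. ACM e-Energy*, 2016.

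[8] M. Lin, A. Wierman, L. Andrew, and E. Thereska. Dynamic right-sizing for power-proportional data centers. In *Proc. IEEE INFOCOM*, 2011.

[9] L. Lu, J. Tu, C.-K. Chau, M. Chen, and X. Lin. Online energy generation scheduling for microgrids with intermittent energy sources and co-generation. In *Proc. ACM SIGMETRICS*, 2013. arXiv:1211.4473.

[10] A. Menati, S. C.-K. Chau, and M. Chen. Competitive prediction-aware online algorithms for energy generation scheduling in microgrids. In *Proc. ACM e-Energy*, 2022.

[11] T. Roughgarden. Resource augmentation. In *Beyond the Worst-Case Analysis of Algorithms*, 2020. arXiv:2007.13234.

[12] N. E. Young. The k-server dual and loose competitiveness for paging. *Algorithmica*, 11:525–541, 1994.

[13] N. E. Young. On-line file caching. *Algorithmica*, 33:371–383, 2002.

[14] J. Zhai, S. C.-K. Chau, and M. Chen. Stay or switch: Competitive online algorithms for energy plan selection in energy markets with retail choice. In *Proc. ACM e-Energy*, 2019.

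## Appendix A. Proofs of Lemmas 1 and 2

Identity (2) follows by summing the definition of $o_s$ over each run. Each term in its last sum lies in $[-s,s]$. Hence every schedule satisfies
$$\sum_t y(t)\delta(t)-s\,n(y)\le U_s.\tag{5}$$

Positive overflow occurs only in top slots, and negative overflow only in bottom slots. Both $y_s^*$ and CHASE$[s]$ are on in all top slots and off in all bottom slots. So both have $\sum_t y(t)o_s(t)=U_s$. Both also have $k_s$ runs, one for each maximal string of top slots in the sequence of boundary slots.

A run $[t_1,t_2]$ of $y_s^*$ has $z_s(t_1-1)=0$ and $z_s(t_2)=s$. This gives the equality in (3). Thus $y_s^*$ attains (5) and is optimal. Applying (5) with width $s'$ to $y_s^*$ gives the inequality in (3). This proves Lemma 1.

For one generator we now have $F_\sigma(s)=G-U_s$, so (3) gives $k_s\le F_\sigma'(s-)$. By (2), CHASE$[s]$ has $\sum_t y(t)\delta(t)\ge U_s-sk_s$. Its cost is therefore at most $F_\sigma(s)+(s+\beta)k_s$. Summing over the layers and adding the cost of the remainder proves Lemma 2. ∎

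## Appendix B. Proof of Theorem 2

In this proof, $\gamma$ is either the value in (4) or $\gamma_*$. Put $\theta=\theta(\gamma)$, $\tau=\ln(1/\theta)$, $u_0=\ln\beta_0$ and $f(u)=\ln F_\sigma(e^u)$. Since $F_\sigma$ is positive, concave and nondecreasing, $0\le f'\le1$.

We have $1+1/\theta=2/(1-\gamma)$. So for almost every $u$, Lemma 2 gives
$$\ln\rho(\sigma,e^u)\le\ln\Big(1+\frac{2f'(u-\tau)}{1-\gamma}\Big)-\big(f(u)-f(u-\tau)\big).\tag{6}$$

Let $g$ be the mean of $f'(u-\tau)$ over $u\in[u_0,u_0+\Lambda]$. By admissibility, $0\le g\le\ln(1/\alpha)/\Lambda$. By Jensen's inequality, the first term of (6) has mean at most $\ln(1+2g/(1-\gamma))$. For the second term, $0\le f'\le1$ gives
$$\begin{aligned}\int_{u_0}^{u_0+\Lambda}\big(f(u)-f(u-\tau)\big)du&=\int_0^\tau\big(f(u_0+\Lambda-\tau+v)-f(u_0-\tau+v)\big)dv\\&\ge\int_0^\tau(\Lambda g-v)\,dv=\tau\Lambda g-\frac{\tau^2}2 .\end{aligned}$$
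Therefore
$$\ln\mathrm{GM}\le Q(g)+\frac{\tau^2}{2\Lambda},\qquad\text{where } Q(g)=\ln\Big(1+\frac{2g}{1-\gamma}\Big)-\tau g .$$

The function $Q$ is concave, with $Q(\gamma)=\varphi(\gamma)$ and $Q'(\gamma)=\varphi'(\gamma)\ge0$. If $\gamma=\gamma_*$, then $Q'(\gamma)=0$. Otherwise $g\le\gamma$. In both cases $Q(g)\le\varphi(\gamma)$.

Finally, $\tau\le1+\theta_*<1.279$ and $1-\gamma>0.435$. Hence $\tau^2/2<0.82$, and
$$\frac{\tau^2}2=\varphi(\gamma)\frac{\tau}{2(1-\gamma)}\le\frac32\varphi(\gamma).$$
These give the two claims. ∎

## Appendix C. Proof of Theorem 3

Write $F=F_\sigma$, $V(s)=F(s)+(s+\beta)F'(s)$ and $s_0=0$. By Lemma 2, copy $i$ costs at most $V_i=F(s_i)+(s_i+\beta)F'(s_i-)$.

**Step 1: The grid contains a good threshold.** We show that $\min_iV_i\le(1+2\varepsilon)V(s)$ for every $s\ge0$.

Suppose $s_{i-1}\le s<s_i$ for some $i\le I$. Then $s_i-s\le\varepsilon(s+\beta)$, and concavity gives
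$$V_i\le F(s)+\big(2(s_i-s)+s+\beta\big)F'(s)\le(1+2\varepsilon)V(s).$$

Suppose instead that $s\ge s_I$. Then
$$\frac{\varepsilon}{1+\varepsilon}\sum_{i=1}^I(s_i+\beta)F'(s_i-)=\sum_{i=1}^I(s_i-s_{i-1})F'(s_i-)\le F(s).$$
Since $I\ge\varepsilon^{-2}$, some $i$ has $(s_i+\beta)F'(s_i-)\le2\varepsilon F(s)$. For this $i$ we get $V_i\le(1+2\varepsilon)F(s)\le(1+2\varepsilon)V(s)$.

**Step 2: The algorithm tracks the best copy.** All $\ell_i(t)$ lie in $[0,1]$. Let $\pi(t)$ be the normalized weights before slot $t$, and put $\bar\ell(t)=\sum_i\pi_i(t)\ell_i(t)$. By induction, the copy followed in slot $t$ has law $\pi(t)$, because
$$\pi_i(t)\big(1-\varepsilon\ell_i(t)\big)+\varepsilon\bar\ell(t)\,\pi_i(t+1)=\pi_i(t+1).$$
A redraw after slot $t$ has probability $\varepsilon\bar\ell(t)$ and adds at most $N\beta\le C$ to the cost. So the expected cost is at most
$$\sum_t\min_jc_j(t)+(1+\varepsilon)C\sum_t\bar\ell(t).$$

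The final total weight is at most $I\exp(-\varepsilon\sum_t\bar\ell(t))$. The final weight of copy $i$ is at least $\exp(-(\varepsilon+\varepsilon^2)\sum_t\ell_i(t))$. Hence, for every $i$,
$$\sum_t\bar\ell(t)\le(1+\varepsilon)\sum_t\ell_i(t)+\frac{\ln I}\varepsilon .$$
The expected cost is thus at most $(1+\varepsilon)^2\min_iV_i+2C\ln I/\varepsilon$. Since $(1+\varepsilon)^2(1+2\varepsilon)\le1+7\varepsilon$, Step 1 completes the proof. ∎

## Appendix D. Proof of Theorem 4

If $F$ is constant, then $B_F=F$ and the claim is trivial. Assume it is not, and write $B=B_F$.

As an infimum of nondecreasing affine functions, $B$ is concave and nondecreasing. Taking $s=0$ and $s$ large in Definition 2 gives
$$F(\beta)\le B(\beta)\le\min\{F(0)+\beta F'(0),\ F(\infty)\}.$$
So $x(u)=\sqrt{B'(u)}$ is bounded, nonincreasing and eventually zero, and
$$\int_0^\beta x(u)^2du=B(\beta)-F(0),\qquad\int_0^\infty x(u)^2du=F(\infty)-F(0).\tag{7}$$

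For $v\ge0$, let $H(v)=\int_0^\infty[F'(s)-v^2]^+ds$. This function is continuous, and
$$H(v)+\beta v^2=F(\beta)-F(0)\quad\text{when }v=\sqrt{F'(\beta)}.\tag{8}$$

We will build the input from $x$ alone. The next lemma lets us compare its offline cost with $F$.

**Lemma 3.** *For every $v>0$, $\ \int_0^\infty\big([x(u)-v]^+\big)^2du\le H(v)$.*

*Proof.* Let $s(v)=\min\{s\ge0:F'(s)\le v^2\}$. Then
$$H(v)=F(s(v))-F(0)-v^2s(v)=\int_v^\infty2w\,s(w)\,dw .$$
Taking $s=s(v)$ in Definition 2 shows that, for every $\beta\ge0$,
$$B(\beta)-F(0)-\beta v^2\le H(v)+2v^2s(v).$$
By (7), the supremum of the left side over $\beta$ is $\int_0^\infty[x(u)^2-v^2]^+du$. For almost every $v$, the right side equals $H(v)-vH'(v)$. Dividing by $v^2$, we obtain
$$\int_0^\infty\Big[\frac{x(u)^2}{v^2}-1\Big]^+du\le-\frac{d}{dv}\frac{H(v)}v .$$
Integrate over $v\in[v_0,\infty)$, where $v_0>0$. Since $H$ is Lipschitz and eventually zero, the right side gives $H(v_0)/v_0$. For the left side, use Tonelli's theorem and
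$$\int_{v_0}^\infty\Big[\frac{x^2}{v^2}-1\Big]^+dv=\frac{([x-v_0]^+)^2}{v_0}.$$
Multiplying by $v_0$ proves the lemma. ∎

**Step 1: The input.** We choose four parameters in this order: a small $\nu\in(0,\beta_1]$, a large $R$, a large $\lambda$, and a large integer $m$. Below, $o(1)$ denotes an error that these successive choices make arbitrarily small, with probability tending to 1 as $m\to\infty$. All such estimates are uniform in $\mathcal A$ and in $\beta\in[\beta_1,\beta_2]$.

Put $x_j=x(j\nu)$. The index $j$ ranges over the finitely many positive integers with $x_j>0$. Define
$$r_j=\lceil R/x_j\rceil,\qquad w_j=\frac{\lambda\nu}{r_j},\qquad W=\sum_jw_j,\qquad\kappa=\frac{\lambda m}{2R^2}.$$
Take $R$ large enough that $2(\omega+1)W\le\lambda\nu$. This condition does not involve $\lambda$.

Let $\xi_1,\dots,\xi_m$ be independent uniform signs. **From now on, $z_r$, $o_r$, $U_r$, $y_r^*$ and $k_r$ are computed from the sequence $\xi$.** Set
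$$d_i=\sum_jw_j\,o_{r_j}(i).$$
For integer $r$, the overflow $o_r(i)$ is either $0$ or $\xi_i$. Hence $|d_i|\le W$, and
$$D:=\sum_i[d_i]^+=\sum_jw_jU_{r_j}.$$

We realize $d_i$ as the total saving of a block of slots. For $\ell\in[0,1]$, a slot with $(a,h,p)=(\ell L,\eta\ell L,P_{\max})$ has $\psi(0)=\ell\Gamma$ and $\psi(1)=\ell Lc_o+c_m$. As $\ell$ varies, its saving $\delta$ takes every value in $[-c_m,(1-\alpha)\Gamma]$.

- If $d_i>0$, block $i$ has $\lfloor d_i/((1-\alpha)\Gamma)\rfloor$ slots with $\ell=1$.
- If $d_i\le0$, block $i$ has $\lfloor|d_i|/c_m\rfloor$ slots with $\ell=0$.

In both cases, one further slot supplies the remainder of $d_i$, which may be zero. Thus every block is nonempty, and its savings share a sign and sum to $d_i$. Its external cost is within $\Gamma$ of $[d_i]^+/(1-\alpha)$.

The input $\sigma$ is the concatenation of the $m$ blocks. One generator can serve all its demand. Replacing an $N$-generator schedule by $\max_ny_n$ therefore does not increase the cost, so we may assume $N=1$.

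For integer $r$, the process $z_r$ is an irreducible Markov chain on $\{0,\dots,r\}$ with uniform stationary law. A positive overflow occurs when the chain is at $r$ and the next sign is $+1$. By the ergodic theorem,
$$\frac{U_r}m\to\frac1{2(r+1)}\quad\text{almost surely}.\tag{9}$$
Thus $w_jU_{r_j}/\kappa\to\nu R^2/(r_j(r_j+1))$, which tends to $\nu x_j^2$ as $R\to\infty$.

Put $q=\lfloor\beta/\nu\rfloor-1$. The sums of $\nu x_j^2$ are Riemann sums of a bounded monotone function, so (7) gives
$$\frac1\kappa\sum_{j\le q}w_jU_{r_j}=B(\beta)-F(0)+o(1),\qquad\frac D\kappa=F(\infty)-F(0)+o(1).\tag{10}$$
Also $|G-D/(1-\alpha)|\le m\Gamma$, and $m\Gamma/\kappa=2R^2\Gamma/\lambda=o(1)$. Therefore
$$\frac{F_\sigma(0)}\kappa=\frac{G-D}\kappa=b+o(1),\qquad b:=\frac{\alpha\,(F(\infty)-F(0))}{1-\alpha}.\tag{11}$$
Admissibility gives $0<b\le F(0)$.

**Step 2: The online cost.** Let $y$ be the schedule of $\mathcal A$ at startup cost $\lambda\beta$. Let $Y_i$ be its state in the last slot of block $i-\omega-1$, with $Y_i=0$ if that block does not exist. Since blocks are nonempty, $Y_i$ depends only on $\xi_1,\dots,\xi_{i-1}$ and the algorithm's random choices. Moreover $n(Y)\le n(y)$.

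If $y$ differs from $Y_i$ somewhere in block $i$, then $y$ switches in one of the blocks $i-\omega,\dots,i$. There are at most $2n(y)$ switches, so this happens for at most $2(\omega+1)n(y)$ blocks. In each such block, the saving of $y$ differs from $Y_id_i$ by at most $W$. Hence
$$\sum_ty(t)\delta(t)\le\sum_iY_id_i+\lambda\nu\,n(y).\tag{12}$$

Let $S=\sum_iY_i\xi_i$. For each $j$ we have two bounds:
$$\sum_iY_i\,o_{r_j}(i)\le S+r_j\,n(y),\qquad\sum_iY_i\,o_{r_j}(i)\le U_{r_j}.$$
The first follows from (2) applied to $\xi$, and the second from the definition of $U_{r_j}$.

Use the first bound for $j\le q$ and the second for $j>q$. Since $w_jr_j=\lambda\nu$, the coefficient of $n(y)$ in (12) becomes at most $(q+1)\lambda\nu\le\lambda\beta$. The startup payments cancel this term, and we obtain
$$\mathrm{Cost}_{\lambda\beta}(y)\ge G-D+\sum_{j\le q}w_jU_{r_j}-S\sum_{j\le q}w_j .$$

Now average over the algorithm's random choices, keeping $\xi$ fixed. This replaces $S$ by $\bar S=\sum_i\bar Y_i\xi_i$, where $\bar Y_i\in[0,1]$ depends only on $\xi_1,\dots,\xi_{i-1}$. The terms of $\bar S$ are orthogonal, so $\mathbb E\bar S^2\le m$. By Chebyshev's inequality, $W|\bar S|/\kappa=o(1)$. With (10) and (11), this yields
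$$\frac1\kappa\,\mathbb E\big[\mathrm{Cost}_{\lambda\beta}(y)\mid\xi\big]\ge b+B(\beta)-F(0)-o(1).\tag{13}$$

**Step 3: The offline cost.** Fix $v>0$ and let $r=\lceil R/v\rceil$. Keep the generator on throughout block $i$ exactly when $y_r^*(i)=1$. This schedule costs
$$G-D+\lambda\beta k_r+\sum_jw_je_j,\qquad\text{where } e_j=U_{r_j}-\sum_iy_r^*(i)\,o_{r_j}(i).$$
By (3), $U_r-U_{r+1}\le k_r\le U_{r-1}-U_r$. So (9) gives
$$\frac{\lambda k_r}\kappa=\frac{2R^2k_r}m=v^2+o(1).\tag{14}$$

*Case 1: $r_j\ge r$.* Induction on $i$, using the monotonicity of clipping, gives $0\le z_{r_j}(i)-z_r(i)\le r_j-r$. So every top slot for width $r_j$ is a top slot for width $r$, and likewise for bottom slots. The schedule $y_r^*$ therefore collects every positive overflow of width $r_j$ and no negative one. Hence $e_j=0$.

*Case 2: $r_j<r$.* Here $x_j>v$. By (2) with width $r_j$, and then (3),
$$\sum_iy_r^*(i)\,o_{r_j}(i)\ge\sum_iy_r^*(i)\xi_i-r_jk_r=U_r+(r-r_j)k_r .$$
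Using (9) and (14), we get
$$\frac{w_je_j}\kappa\le\nu x_j\Big(x_j-v-\Big(\frac1v-\frac1{x_j}\Big)v^2\Big)+o(1)=\nu(x_j-v)^2+o(1).$$

The number of indices $j$ is fixed before $R$ is chosen, so these errors sum to $o(1)$. Since $x$ is nonincreasing, Lemma 3 gives
$$\sum_j\nu\big([x_j-v]^+\big)^2\le\int_0^\infty\big([x(u)-v]^+\big)^2du\le H(v).$$
Thus $F_\sigma(\lambda\beta)/\kappa\le b+H(v)+\beta v^2+o(1)$.

Apply this to every $v$ in a sufficiently fine finite net of $(0,\sqrt{F'(0)}]$, chosen before $R$. By (8) and uniform continuity, for all $\beta\in[\beta_1,\beta_2]$,
$$\frac{F_\sigma(\lambda\beta)}\kappa\le b+F(\beta)-F(0)+o(1).\tag{15}$$

**Step 4: One input.** Let $c=F(0)-b\ge0$. We have $B(\beta)\ge F(\beta)$ and $F(\beta)-c\ge b>0$. So (13) and (15) give
$$\rho_{\mathcal A}(\sigma,\lambda\beta)\ge\frac{B(\beta)-c}{F(\beta)-c}-o(1)\ge\frac{B(\beta)}{F(\beta)}-o(1).$$

Choose the parameters so that, for each $\beta$, the following holds with probability at least $1-\varepsilon$: this error is at most $\varepsilon$, and $F_\sigma(0)\ge\kappa b/2$. Once $\nu$ and $R$ are fixed, every sufficiently large $\lambda$ and then every sufficiently large $m$ will do.

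Averaging over $\mu$ shows that some realization of $\xi$ has both properties on a set of $\mu$-measure at least $1-\varepsilon$. Since $\kappa\to\infty$ as $m\to\infty$, the cost $F_\sigma(0)$ can be made arbitrarily large. ∎

## Appendix E. Proof of Theorem 5

**Part (i).** Put $g=\gamma\Lambda/(\Lambda+5)$, $\theta=\theta(g)$ and $\Phi=e^{\varphi(g)}=\theta^{g-1}$. Define
$$F(s)=\begin{cases}\Phi\,\dfrac{s+\theta^2}{s+1},&0\le s\le\theta,\\[2mm]\min\{s^g,\ \Phi K^g\},&s\ge\theta.\end{cases}$$
At $s=\theta$, both pieces have value $\Phi\theta$ and slope $\Phi g$. So $F$ is concave, nondecreasing, Lipschitz and eventually constant.

The function $g\mapsto\ln(1/\theta(g))$ is convex on $[0,1)$ and vanishes at $0$. At $\gamma_*$ it equals $1+\theta_*<2.5\gamma_*$. Hence $\ln(1/\theta)\le2.5g$, and
$$\ln\frac{F(\infty)}{F(0)}=g\Lambda+2\ln\frac1\theta\le g(\Lambda+5)=\gamma\Lambda\le\ln\frac1\alpha .$$
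Thus $F$ is admissible.

Let $\beta\in[1,K]$, so that $F(\beta)=\beta^g$. We check that $V(s)=F(s)+(s+\beta)F'(s)$ is at least $\Phi\beta^g$ on each piece.

- On $[0,\theta]$ we have $F(s)+(s+1)F'(s)=\Phi$ and $F'(s)\ge\Phi g$. So $V(s)\ge\Phi(1+g(\beta-1))\ge\Phi\beta^g$.
- On the power piece, $V(s)=(1+g)s^g+g\beta s^{g-1}$. Over all $s>0$, this expression is smallest at $s=\theta\beta$, where it equals $\Phi\beta^g$.
- On the constant piece, $V(s)=\Phi K^g\ge\Phi\beta^g$.

Hence $B_F/F\ge\Phi$ on $[1,K]$. Since $\varphi$ is concave and $\varphi(0)=0$,
$$\ln\Phi=\varphi(g)\ge\varphi(\gamma)\frac\Lambda{\Lambda+5}.$$
Apply Theorem 4 with $\mu$ log-uniform on $[1,K]$ and $\lambda=\beta_0$. The claim follows because $\rho\ge1$ and the logarithm is 1-Lipschitz on $[1,\infty)$.

**Part (ii).** We have $\rho-1\ge\ln\rho\ge0$. Applying part (i) and letting $\varepsilon\to0$ shows that, for every $K>1$,
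$$\sup_\sigma\int_0^\infty(\rho-1)\frac{d\beta}\beta\ge\Lambda\,\varphi(\gamma)\,\frac\Lambda{\Lambda+5}.$$
For large $K$ we have $\gamma=\ln(1/\alpha)/\Lambda$. Since $\varphi'(0)=2$, the right side tends to $2\ln(1/\alpha)$ as $K\to\infty$. ∎
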